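# Spectral Vertex Sparsifiers Over Distributed Graphs: A Short Proof by Maximizing a Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral vertex sparsifier, or approximate Schur complement, summarizes a graph on a set $T$ of terminals. Suppose that the edges are partitioned among $s$ sites, and that $T$ and the set $B$ of boundary vertices are known. Zhu, Liu and Bi (2021) showed that communication $\tilde O(|T\cup B|s)$ suffices to build such a sparsifier at fixed accuracy, against a lower bound of $\Omega(|T|s)$. We give a short, self-contained proof. The hard ingredient is edge sparsification, which we obtain from one extremal choice: maximize a product of two determinants, paying a fixed factor for each edge kept. Three one-edge comparisons and two traces then give the Batson–Spielman–Srivastava bound with its original constant, without induction, moving barriers or matrix concentration. The protocol sends at most $4|T\cup B|s/\epsilon^2$ weighted edges. We also prove the worst-case lower bound, in the stronger form $\Omega(|T\cup B|s)$, for $s\ge2$, $|T|\ge2$ and $|T\cup B|$ above an absolute constant.

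## 1. Introduction

A large graph can be compressed by removing edges or by removing vertices. A *spectral sparsifier* keeps few edges and nearly preserves the Laplacian quadratic form. A *Schur complement* keeps only a set $T$ of *terminals* and preserves the effective resistances between them.

In the *message passing model without duplication*, the edges of an $n$-vertex graph $G(V,E)$ are partitioned among $s$ sites. Each site has a private channel to a coordinator, and only communication is charged. A vertex is a *boundary* vertex if it has edges at two different sites, and $B$ is the set of these vertices. The main result of Zhu et al. (2021, Thm. 8) is that their algorithm *LocalSC* computes an approximate Schur complement with communication $\tilde O(|T\cup B|s)$, close to a lower bound of $\Omega(|T|s)$. That theorem is our subject. We do not treat their separate results on spanners.

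The difficulty of the upper bound is visible already for $s=1$ and $T=V$, where it says that every graph has a spectral sparsifier of nearly linear size. Zhu et al. quote this fact. Once it is granted, a known argument finishes the proof in a few lines. A complete proof therefore becomes simpler only if the sparsification step does, and this is the step we simplify.

*Table 1. The three parts of a complete proof.*

| Part | Earlier routes | This paper |
|---|---|---|
| Combining the sites | Additivity and transitivity of Schur complements | The same idea, as one minimization |
| Sparsifying at a site | Barrier induction, iterated partial coloring, or matrix concentration | One maximizer, three comparisons, two traces |
| Lower bound | Quoted from $s$-party disjointness | A two-party argument, given in full |

**Our Contributions.** (1) We prove the theorem of Zhu et al. in the following explicit form. The terms are defined in Sec. 2.

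**Theorem 1 (Distributed Schur Complement).** *Let $0<\epsilon<1$. Let the edges of an undirected graph $G$ with positive weights be partitioned among $s$ sites, and let $T\ne\emptyset$ and $B$ be known to all parties.*

*(a) LocalSC returns a $(1+\epsilon)$-$SC(G,T)$, whichever $(1+\epsilon)$-spectral sparsifiers the sites use.*

*(b) The sites can choose their sparsifiers deterministically so that at most $4|T\cup B|s/\epsilon^2$ weighted edges are sent. If the weights are at least $1$ and sum to at most $U$, then $O(|T\cup B|s\,\epsilon^{-2}\log(nU/\epsilon))$ bits suffice.*

*(c) There is an absolute constant $k_0$ such that the following holds for $s\ge2$, $k\ge k_0$ and $2\le\tau\le k$. Suppose a randomized interactive protocol outputs a $(1+\epsilon)$-$SC(G,T)$ with probability at least $2/3$ on every unweighted simple graph with $n=3k+s$, $|T|=\tau$ and $|T\cup B|=k$. Then it uses $\Omega(ks)$ bits in the worst case, and in particular $\Omega(|T|s)$ bits.*

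(2) The main contribution is a new proof of the following theorem of Batson et al. (2012). It uses only compactness and the identity $\det(M+tbb^\top)=(1+t\,b^\top M^{-1}b)\det M$.

**Theorem 2 (Linear-Size Sparsification).** *Let $L=\sum_{e=1}^m c_eb_eb_e^\top$ have rank $d\ge1$, where the $b_e$ are nonzero real vectors and $c_e>0$. For every $0<\gamma<1$ there are weights $w_e\ge0$, at most $d/\gamma^2$ of them nonzero, such that*
$$(1-\gamma)^2L\preceq\sum_e w_eb_eb_e^\top\preceq(1+\gamma)^2L.$$

Theorem 1 makes no claim about running time. The Appendix shows that local search on the same objective needs only polynomially many arithmetic operations, at the cost of a constant factor in size.

**Related Work.** Adding the Schur complements of pieces that meet along an interface is classical in domain decomposition (Toselli & Widlund, 2005). For graphs, Goranci et al. (2018) prove composability and transitivity of approximate Schur complements, using the minimum-energy description for the latter. Our proof of (a) is this standard argument. Our proof of (c) combines the disjointness argument of Bar-Yossef et al. (2004) with the symmetrization of Phillips et al. (2012), which Woodruff & Zhang (2017) applied to connectivity. It replaces the route through Chen et al. (2016) and Braverman et al. (2013). We claim no new technique in either part.

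Sampling by effective resistance (Spielman & Srivastava, 2011) rests on a matrix concentration inequality and loses a logarithm. Batson et al. (2012) add one vector at a time while moving two barriers. Their proof, like the recent version of Chkifa et al. (2026), needs Sherman–Morrison estimates for two potentials, an averaging lemma with squared resolvents, and an induction. Other proofs construct a partial coloring and iterate it (Reis & Rothvoss, 2020; Lau et al., 2025; Vaughn, 2026).

The closest work is that of Friedland (2026, Sec. 3), who takes a global optimum of the same two-sided log-determinant barrier with a *quadratic* penalty. A radial variation and a Hessian estimate give a partial coloring, which is then iterated. His theorem is more general, allowing summands of any rank and linear constraints, and has a much larger constant. We instead penalize the *number of nonzero weights*, so that the optimum is itself the sparsifier. Testing a determinant against one-vector changes and summing the tests by a trace is familiar from optimal design (Fedorov, 1972; Lau & Zhou, 2020). To our knowledge, the resulting proof of Theorem 2 is new.

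## 2. Distributed Schur Complements

This section proves the upper bound. We first check the algorithm, then prove Theorem 2, and finally count the communication.

**Notations and Definitions.** For a graph $G$ with edge weights $c$ and Laplacian $L_G$, the *energy* of $f\in\mathbb R^V$ is
$$Q_G(f)=f^\top L_Gf=\sum_{uv\in E}c_{uv}(f_u-f_v)^2.$$
Parallel edges are merged by adding their weights, so the energy of a union of graphs is the sum of their energies. For $X\subseteq V$, the Schur complement $SC(G,X)$ is the graph on $X$ with
$$Q_{SC(G,X)}(x)=\min_{f|_X=x}Q_G(f).\tag{1}$$

To see that such a graph exists, minimize over one coordinate at a time. An isolated vertex is simply dropped. For any other vertex $v$, with $D=\sum_u c_{uv}$, the variance identity gives
$$\min_{f_v}\sum_u c_{uv}(f_v-f_u)^2=\sum_{u<u'}\frac{c_{uv}c_{u'v}}{D}(f_u-f_{u'})^2,$$
which is again a graph energy. Completing the square shows that (1) agrees with the usual formula $L_{[X,X]}-L_{[X,\bar X]}L_{[\bar X,\bar X]}^{-1}L_{[\bar X,X]}$ whenever the inverse exists.

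Write $a\approx_\epsilon b$ for $(1-\epsilon)b\le a\le(1+\epsilon)b$. A $(1+\epsilon)$-*spectral sparsifier* of $G$ is a reweighted subgraph $H$ with $Q_H\approx_\epsilon Q_G$ everywhere. A $(1+\epsilon)$-$SC(G,T)$ is a graph $H$ on $T$ with $Q_H\approx_\epsilon Q_{SC(G,T)}$ everywhere. Site $i$ holds the local graph $G_i(V,E_i)$, and we put $K=T\cup B$.

**Local Schur Complement Method.**

> **Algorithm 1** *LocalSC* (Zhu et al., 2021)
>
> 1. Site $i$ computes $H_i'=SC(G_i,K)$.
> 2. Site $i$ sends a $(1+\epsilon)$-spectral sparsifier $H_i''$ of $H_i'$.
> 3. The coordinator forms $H''=\bigcup_iH_i''$ and returns $SC(H'',T)$.

*Proof. (Theorem 1(a))* Fix $y\in\mathbb R^K$. A vertex outside $K$ has edges at no more than one site. Once $f|_K=y$ is fixed, the summands of $Q_G=\sum_iQ_{G_i}$ therefore depend on disjoint sets of free variables, and can be minimized separately. Hence
$$Q_{H''}(y)=\sum_iQ_{H_i''}(y)\approx_\epsilon\sum_i\min_{f|_K=y}Q_{G_i}(f)=\min_{f|_K=y}Q_G(f).$$
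Now minimize both ends over all $y$ with $y|_T=x$. By (1), this gives $Q_{SC(H'',T)}(x)\approx_\epsilon Q_{SC(G,T)}(x)$. □

The display also contains both decomposability theorems of Zhu et al. (2021, Thms. 6 and 7).

**Sparsification by One Maximization.** We charge a price for every nonzero weight. At the optimum, each vector in use is worth its price, and no further vector is. These two facts bound the number in use.

*Proof. (Theorem 2)* Work in the span of the $b_e$, where $L$ is positive definite. For $w\ge0$, let $\|w\|_0$ count its nonzero entries, and put
$$M=\sum_ew_eb_eb_e^\top-(1-\gamma)^2L,\qquad N=(1+\gamma)^2L-\sum_ew_eb_eb_e^\top.$$
Among all $w\ge0$ with $M,N\succeq0$, choose one that maximizes
$$F(w)=\det M\cdot\det N\cdot(1-\gamma^2)^{\|w\|_0}.$$
A maximizer exists because this set is compact and $F$ is upper semicontinuous on it. Since $F(c)>0$, both $M$ and $N$ are positive definite at the maximizer. It remains to bound $\|w\|_0$.

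Let $p_e=b_e^\top M^{-1}b_e>0$ and $q_e=b_e^\top N^{-1}b_e>0$. Adding $t\ge-w_e$ to $w_e$ multiplies $\det M\cdot\det N$ by
$$g_e(t)=(1+tp_e)(1-tq_e).$$
If $g_e(t)>0$, then both factors are positive, so the updated $M$ and $N$ are still positive definite. By maximality, a change that adds $j\in\{-1,0,1\}$ to $\|w\|_0$ therefore has $g_e(t)\le(1-\gamma^2)^{-j}$. This is trivially true also when $g_e(t)\le0$. We apply it three times.

- *Reweight.* If $w_e>0$, then $g_e(t)\le1=g_e(0)$ for small $|t|$. So $g_e'(0)=0$, that is, $p_e=q_e$.
- *Delete.* If $w_e>0$, then $1-(w_ep_e)^2=g_e(-w_e)\le1-\gamma^2$. So $w_ep_e\ge\gamma$.
- *Insert.* Every $e$ satisfies $(1-\gamma)p_e\le(1+\gamma)q_e$, that is, $\rho_e:=\frac{p_e-q_e}{p_e+q_e}\le\gamma$. Indeed, if $\rho_e>0$, then $t_e=\frac{p_e-q_e}{2p_eq_e}$ is positive and $\frac1{1-\rho_e^2}=g_e(t_e)\le\frac1{1-\gamma^2}$.

By the first two items,
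$$\sigma:=\sum_ew_ep_e=\sum_ew_eq_e\ge\gamma\|w\|_0.$$
Expanding $\operatorname{tr}(M^{-1}M)=d$ and $\operatorname{tr}(N^{-1}N)=d$ gives
$$\sigma-d=(1-\gamma)^2\sum_ec_ep_e,\qquad \sigma+d=(1+\gamma)^2\sum_ec_eq_e.$$
The third item now yields $\frac{\sigma-d}{1-\gamma}\le\frac{\sigma+d}{1+\gamma}$, which rearranges to $\sigma\le d/\gamma$. Hence $\|w\|_0\le d/\gamma^2$. □

**Communication Cost.**

*Proof. (Theorem 1(b))* A site whose graph $H_i'$ has no edges sends none. Otherwise, apply Theorem 2 to $H_i'$ with $b_{uv}=\mathbf 1_u-\mathbf 1_v$ and $\gamma=\epsilon/2$, and divide the new weights by $1+\gamma^2$. The relative error is at most $2\gamma/(1+\gamma^2)\le\epsilon$. Since $d\le|K|$, at most $4|K|/\epsilon^2$ edges remain. Summing over the sites gives the first claim.

For the bit count, sparsify with $\epsilon/2$ in place of $\epsilon$, and round each weight down to a multiple of $\epsilon/(2n^3)$. The ends of an edge $uv$ of $H_i'$ are joined in $G_i$ by a path with fewer than $n$ edges, each of weight at least $1$. Cauchy–Schwarz along this path, together with (1), gives $(y_u-y_v)^2\le nQ_{H_i'}(y)$. There are fewer than $n^2$ edges, so rounding changes the energy by at most $(\epsilon/2)Q_{H_i'}(y)$. The rounded graph is thus a $(1+\epsilon)$-spectral sparsifier of $H_i'$.

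Each of its weights at a vertex $u$ is at most $2Q_{H_i'}(\mathbf 1_u)\le2Q_{G_i}(\mathbf 1_u)\le2U$. An edge and its weight therefore take $O(\log(nU/\epsilon))$ bits. □

## 3. Communication Lower Bound

This section is independent of Sec. 2 apart from the definitions. We show that almost every site must solve a two-party disjointness problem over its own channel. As usual, a site acts only on its input, the random coins available to it, and the messages on its channel. We use basic properties of mutual information and Pinsker's inequality.

**The Two-Party Bound.** Let $\mu$ be the following distribution on pairs $x,y\in\{0,1\}^r$, viewed as subsets of $[r]$. Independently for each $j$, a fair coin $D_j$ selects one of $x_j,y_j$ to be a uniform bit, and the other is set to $0$. Thus $x\cap y=\emptyset$ always.

**Lemma 1** (after Bar-Yossef et al., 2004). *Suppose a two-party protocol announces whether $x\cap y=\emptyset$, correctly with probability at least $2/3$ on every input. Then its expected length under $\mu$ is $\Omega(r)$.*

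*Proof.* Let $\Pi$ be the transcript, preceded by any public coins. These coins are independent of $(x,y,D)$, so $I(\Pi;x,y\mid D)$ is at most the entropy of the messages, which is at most a constant times their expected length. The coordinates are independent given $D$, so
$$I(\Pi;x,y\mid D)\ge\sum_jI(\Pi;x_j,y_j\mid D).$$

Fix $j$ and all coins $D_\ell$ with $\ell\ne j$. Let $P_{\alpha\beta}$ be the law of $\Pi$ when $(x_j,y_j)=(\alpha,\beta)$, and let $\Delta_{\alpha\beta}$ be its total variation distance from $P_{00}$. The other coordinates never intersect, so correctness gives $\Delta_{11}\ge1/3$.

The other coordinates of $x$ are independent of those of $y$. The probability $P_{\alpha\beta}(\pi)$ of a transcript is therefore a factor depending on $(\alpha,\pi)$ times a factor depending on $(\beta,\pi)$. Hence $P_{00}P_{11}=P_{10}P_{01}$ pointwise. For $a,b\ge0$ we have
$$(1-ab)_+\le(1-a)_++(1-b)_+.$$
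Taking $a=P_{10}/P_{00}$ and $b=P_{01}/P_{00}$, and averaging under $P_{00}$, gives $\Delta_{11}\le\Delta_{10}+\Delta_{01}$.

By Pinsker's inequality, a sample from one of two equally likely laws at distance $\Delta$ carries at least $\Delta^2/2$ nats about which law was used. Averaging over $D_j$, the information about $(x_j,y_j)$ is at least
$$\tfrac14(\Delta_{10}^2+\Delta_{01}^2)\ge\tfrac18\Delta_{11}^2\ge\tfrac1{72}.$$
Average over the other coins and sum over $j$. □

**The Reduction.**

*Proof. (Theorem 1(c))* Put $r=k-2$ and $K=\{v_0,v_1\}\cup[r]$. Fix any $T\subseteq K$ of size $\tau$ that contains $v_0$ and $v_1$. Given $X_1,\dots,X_{s-1},Y\subseteq[r]$, build $G$ as follows.

- Site $i<s$ holds a star from a new vertex to $X_i\cup\{v_0\}$.
- Site $s$ holds a star from a new vertex to $Y\cup\{v_1\}$.
- Every vertex of $K$ gets two pendant edges to new leaves, one held by site $1$ and one by site $2$.

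This graph is simple, has $3k+s$ vertices, and has $B=K$ for every input. The terminals $v_0$ and $v_1$ are connected exactly when $Y$ meets some $X_i$. By (1), the vectors of zero energy in $SC(G,T)$ are those that are constant on the terminals of each component of $G$. As $\epsilon<1$, a $(1+\epsilon)$-$SC(G,T)$ has the same vectors of zero energy. The coordinator therefore learns whether $Y$ meets some $X_i$.

Draw $Y$ from the $y$-marginal of $\mu$, and then draw the $X_i$ independently from the law of $x$ given $y=Y$. Fix $i<s$, and define a two-party protocol. Alice plays site $i$ with $X_i=x$. Bob sets $Y=y$, privately draws the other sets from the conditional law, plays all remaining parties, and announces the answer.

Bob's sets avoid $y$, so on every input this protocol decides whether $x\cap y=\emptyset$ with probability at least $2/3$. When $(x,y)\sim\mu$, the simulated input has exactly the distribution just described. By Lemma 1, channel $i$ carries $\Omega(r)-O(1)$ bits in expectation under this distribution. The distribution does not depend on $i$, so we may sum over the $s-1$ channels. For $k\ge k_0$ the total is $\Omega(ks)$. □

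**Discussions.** Zhu et al. obtain their lower bound from the case $T=V$. The reduction above works unchanged for that choice of $T$, and gives $\Omega(ns)$ for large $n$ and $2\le s\le n/2$. For constant $\epsilon$ and polynomially bounded weights, parts (b) and (c) match up to a factor $O(\log n)$. So in the worst case, the dependence on $|B|$ cannot be removed even for two terminals.

## 4. Conclusion and Future Work

The upper bound for distributed Schur complements follows from two extremal principles. Minimizing energy combines the sites, and maximizing a penalized determinant sparsifies each of them. The second argument relies on a rank-one update changing a determinant linearly. It would be interesting to find an equally short version for summands of higher rank, and to see whether the local search in the Appendix can be run in nearly linear time.

## Appendix: Finding the Weights by Local Search

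This appendix is not needed for Theorems 1 and 2. We keep the notation of the proof of Theorem 2, assume $\gamma\le1/2$, and put $\delta=\gamma/10$.

Start from $w=(1+\gamma^2)c$. A *move* either sets one positive weight to zero, or adds $t_e$ to $w_e$ when $t_e>-w_e$. As long as some move multiplies $F$ by more than $1+\delta^2$, perform one. All candidate moves can be evaluated from $M^{-1}$ and $N^{-1}$ in polynomially many arithmetic operations.

**Proposition 1.** *The search stops after $O(m)$ moves, with $M,N\succ0$ and $\|w\|_0\le7d/\gamma^2$.*

*Proof.* An accepted move has $g_e>0$, so it preserves $M,N\succ0$. Since $M+N=4\gamma L$, simultaneous diagonalization and the AM–GM inequality give $\det M\det N\le\det(2\gamma L)^2$, with equality at the start. So $F$ can grow by a factor of at most $(1-\gamma^2)^{-m}$ in total, which allows $O(m\gamma^2/\delta^2)=O(m)$ moves.

Consider the final $w$. If $\rho_e>0$, the rejected move $t_e$ gives $(1-\gamma^2)/(1-\rho_e^2)\le1+\delta^2$. Thus $\rho_e\le\gamma+\delta$ for every $e$.

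If $w_e>0$, the rejected deletion gives $g_e(-w_e)\le1-\gamma^2+\delta^2<g_e(0)$. The concave function $g_e$ peaks at $t_e$, so $t_e>-w_e$. The move $t_e$ was therefore available and rejected, whence $|\rho_e|\le\delta$. Writing $a=w_e(p_e+q_e)/2$, we get
$$1-2\delta a-a^2\le g_e(-w_e)\le1-\gamma^2+\delta^2,$$
so $a\ge\gamma-\delta$.

Put $Z_c=\sum_ec_e(p_e+q_e)$ and $Z_w=\sum_ew_e(p_e+q_e)$. Since $N\succeq0$, we have $Z_w\le(1+\gamma)^2Z_c\le\frac94Z_c$. Adding the traces of $M^{-1}M$ and $N^{-1}N$ gives
$$\begin{aligned}2d&=\sum_ew_e(p_e-q_e)+2\gamma Z_c-(1+\gamma^2)\sum_ec_e(p_e-q_e)\\&\ge\left(-\tfrac94\delta+2\gamma-\tfrac54(\gamma+\delta)\right)Z_c=\tfrac25\gamma Z_c.\end{aligned}$$
Hence $2(\gamma-\delta)\|w\|_0\le Z_w\le45d/(4\gamma)$, and $\|w\|_0\le25d/(4\gamma^2)$. □
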